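# A polynomial-time approximation scheme for the Euclidean k-median problem with arbitrary hard capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic approximation scheme for the capacitated $k$-median problem in $\mathbb R^d$, for every fixed $d$. Clients have unit demand, and each candidate facility has its own capacity and can be opened at most once. The algorithm opens at most $k$ facilities, exceeds no capacity, and comes within a factor $1+\varepsilon$ of the optimum. Its running time is $f(d,\varepsilon)N^{c(d)}$, where $N$ is the input length. To our knowledge, a polynomial-time scheme that violates no constraint was known only for uniform capacities in the plane.

We reduce the problem to *rigid* instances, in which giving up a single facility is very expensive. For these we prove a structure theorem: the difference between a rough solution and an optimal one splits into simple moves. A dynamic program can match each move using only $(\log\log n)^{O(d)}$ portals per cell.

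**Keywords:** approximation schemes, $k$-median, hard capacities, Euclidean space, local search.

## 1 Introduction

In the *capacitated $k$-median* problem we are given a set of clients, a set $F$ of candidate facilities, a positive integer capacity $u_p$ for each $p\in F$, and an integer $k$. We must open at most $k$ facilities and assign every client to an open one, with at most $u_p$ clients assigned to $p$. The objective is the total distance from the clients to their facilities. The capacities are *hard*, meaning that no facility may be opened twice. They are *uniform* if they are all equal. We write $n$ for the total number of clients and candidates, and we consider inputs in $\mathbb R^d$ with $d$ fixed.

### 1.1 Previous Work

Without capacities the problem is well understood. Building on Arora's dissection [2], Arora, Raghavan and Rao [3] gave an approximation scheme in the plane. Kolliopoulos and Rao [15] obtained one in every fixed dimension, running in nearly linear time. Their result was extended to doubling metrics in [8], and its dependence on $\varepsilon$ is studied in [9].

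With capacities much less is known. In general metrics, tree embeddings give ratio $O(\log k)$ (see [1]). Constant ratios are available if $(1+\varepsilon)k$ facilities may be opened or if capacities may be exceeded by a factor $1+\varepsilon$ [16, 12, 11]. For low-dimensional inputs with arbitrary hard capacities, Cheng, Mo and Ding [6] come arbitrarily close to ratio $1+2e^{-\varepsilon}$ with $(1+\varepsilon)k$ facilities. Cohen-Addad and Li [10] give a Euclidean scheme whose running time is exponential in $k$.

The closest earlier work is by Cohen-Addad [7]. For uniform capacities he gives a quasi-polynomial scheme in doubling metrics, and a scheme with running time $n^{1/\varepsilon^{O(1)}}$ in the plane. He also points out that the method of [15] does not apply, because it reassigns clients among the open facilities. We know of no published polynomial-time constant-factor approximation without violations for $d\ge3$, or for non-uniform capacities in the plane.

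### 1.2 Results and Techniques

**Results.** For every fixed $d$ we give a deterministic $(1+\varepsilon)$-approximation for capacitated $k$-median in $\mathbb R^d$ with unit demands and arbitrary hard capacities (Theorem 3). No constraint is violated. The degree of the polynomial in the running time depends on $d$ but not on $\varepsilon$.

**Techniques.** The standard analysis of a dissection loses a little on each of $\log n$ levels, and so needs $(\log n/\varepsilon)^{d-1}$ portals per cell. Kolliopoulos and Rao avoid this loss by adapting the dissection to the open facilities. We adapt it to the *difference* between a current solution and an optimal one. Three ideas make this possible.

*Rigidity.* If facilities can be saved cheaply, we save some and spend them on rounding a linear program. What remains are subproblems in which no facility can be saved, even at a polylogarithmic multiple of the optimal cost. In such a subproblem, nearby facilities that change their status have comparable capacities, with at most two exceptions. Otherwise one large facility could replace two small ones.

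*Simple moves.* Using rigidity, we cut the difference into point-like *atoms*, each of which opens as many facilities as it closes. A capacity deficit or surplus passes between atoms along *links*. We group the atoms into moves whose links all pass through polylogarithmically many points.

*A dynamic program with three rules.* Near the places where a move is active, cells are combined as usual. Elsewhere the flow is computed exactly, and small atoms sit in holes that the flow skips. Where the flow is much larger than any capacity involved, the problem is nearly convex and we solve it by linear programming.

Several ingredients are borrowed. Path decompositions of the difference of two solutions are standard in capacitated local search [18]. Making room for extra facilities, and improving a reference solution repeatedly, appear in [7]. We also use moat growing [13], averaged over thresholds as in the ball construction of [19], and Baker's shifting [4]. Portals whose precision depends on the crossings were used for the TSP in [14].

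Section 2 contains definitions and Section 3 proves the Structure Theorem. Section 4 gives the dynamic program and solves rigid instances. Section 5 removes the rigidity assumption.

## 2 Preliminaries

The notation $O(\cdot)$ hides factors depending only on $d$. We take $\varepsilon$ small and aim at ratio $1+O(\varepsilon)$. We assume that $n$ exceeds a suitable function of $d$ and $\varepsilon$, since smaller instances can be solved by enumeration. The notation $o(\cdot)$ refers to $n\to\infty$. *Polylogarithmic* means at most $(\log n)^c$, with $c$ depending on $d$ and $\varepsilon$. We set
$$\rho=e^{1/\varepsilon},\qquad \eta=\Theta(\log^{-3}n),\qquad m=\Theta((\log\log n)^3),$$
where $\eta$ and $m$ are powers of two.

To avoid square roots, replace the Euclidean norm by a rational polyhedral norm within a factor $1+\varepsilon$ of it. Instances of optimum zero split by location and are solved greedily. Otherwise guess the longest distance $D$ in an optimal assignment, so that $D\le \mathrm{OPT}\le nD$. In each coordinate, shrink every gap longer than $3nD$ to $3nD$. Then move the points, each by at most $\varepsilon D/n$, to distinct points of a grid. After scaling, all coordinates are integers bounded by $n^{O(1)}$. We may also assume $u_p\le n$ and $1\le k\le n$.

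**Charges and flows.** A *vertex* is a labelled point, and several vertices may share a location. A *charge* $\beta$ is a real function on finitely many vertices. We write $\beta(V)$ for its sum over $V$, $\beta|_V$ for its restriction, and $\delta_z$ for the unit charge at $z$. A *flow* $f$ is a nonnegative combination of directed segments. Its total length is $|f|$, and $\partial f$ is outflow minus inflow. For $\beta$ of total zero, let $\|\beta\|=\min\{|f|:\partial f=\beta\}$.

An *instance* $(b,F,k)$ has facilities at distinct integer points and an integer charge $b$ on $O(n)$ other vertices at integer points. The coordinates and $\|b\|_1$ are $n^{O(1)}$. For $X\subseteq F$ let $u_X=\sum_{p\in X}u_p\delta_p$ and
$$\mathrm{cost}(X)=\min\{|f|:\partial f\ge b-u_X\}.$$
The minimum is attained by an integral flow whose segments run directly from positive to negative vertices of $b-u_X$. We always take optimal flows of this form. The original problem has $b=1$ at every client. Negative values of $b$, which arise in subproblems, act as capacity that is always open.

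**Residual flows.** Let $v$ be an optimal flow for a set $S$, and put $r=b-\partial v$. A *residual flow* $f$ consists of arbitrary forward segments and of reversed pieces of $v$, each piece used at most to its multiplicity in $v$. Its *cost* $c(f)$ is its forward length minus its reversed length, and $|f|$ is the sum of the two. If $\partial f\ge r-u_X$, then $\mathrm{cost}(X)\le|v|+c(f)$. By the optimality of $v$, residual cycles have nonnegative cost. Hence
$$c(\pi)\ge-|x-y|\quad\text{for every residual path $\pi$ from $x$ to $y$.}\tag{1}$$

**The dissection.** Let the coordinates lie in $[0,2^{L-1})$, where $L=\Theta(\log n)$. The root cell is a cube of side $2^L$ with lower corner $-a-(\frac12,\dots,\frac12)$. The *shift* $a$ is uniform in $\{0,\dots,2^{L-1}-1\}^d$. Cells are halved in every coordinate down to unit cells. A cell $Q$ of *level* $i$ has side $s_Q=2^i$. We write $\delta_Q$ for a unit charge at its center, and $tQ$ for the concentric cube of side $ts_Q$. Joining each center to the center of the parent cell gives a tree, in which integer points $x,y$ have expected distance $O(L|x-y|)$.

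Let $\Pi$ be a fixed collection of paths made of segments between integer points. We subdivide them at the half-integer hyperplanes, breaking ties by inserting pieces of length zero. The subdivision points are called *crossings*, and there are $O(|\Pi|)$ of them. Let $\Phi(Q)$ be the number of crossings at which a path enters or leaves $Q$. Put
$$\Gamma(Q)=\sum_{Q'\subseteq Q}s_{Q'}\Phi(Q'),$$
and let $\Gamma$ be its value at the root. Note that $\sum_Q\Gamma(Q)\le(L+1)\Gamma$.

A crossing and one side of its hyperplane define a *tower* of cubes $Q_0\subset Q_1\subset\cdots$. The cube $Q_i$ has side $2^i$, lies on that side, has the crossing on a facet, and is aligned with the dissection in the other $d-1$ coordinates. The tower depends only on the shifts in those coordinates. Given these shifts, $Q_i$ is a cell with probability at most $2^{-i}$. In particular $E[\Gamma]=O(L|\Pi|)$.

A *gauge* for a tower is a nondecreasing sequence $\omega_i\ge0$, together with a *window*: an interval of positive numbers whose endpoints have polylogarithmic ratio. Both may depend only on the same $d-1$ shifts. Let $\ell=\log_2(1/\eta)$. Level $i$ is *bad* for the tower if $i<\ell$, or if for one of its gauges $\omega_i$ lies in the window and $\omega_{i-\ell}\le\omega_i/2$.

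**Lemma 1** *Suppose that every tower has $O(1)$ gauges. Let $\Phi^{\rm bad}(Q)$ count the crossings of $Q$ for which the level of $Q$ is bad. Then $E\big[\sum_Q s_Q\Phi^{\rm bad}(Q)/m\big]=o(|\Pi|)$.*

**Proof:** Within one residue class modulo $\ell$, a gauge at least doubles from one of its bad levels to the next. So a tower has at most $c(\log\log n)^2=o(m)$ bad levels, with $c$ depending on $d$ and $\varepsilon$. Each of them contributes at most $1/m$ in expectation. □

The *coarse portals* of $Q$ are the centers of its dyadic subcubes of side at least $s_Q/m$. The *fine portals* are the centers of those of side $\eta s_Q$. A *state* of $Q$ is a charge
$$\nu\delta_Q+t\sum_z n_z\delta_z,$$
where $z$ ranges over the coarse portals and at most $2d$ fine portals. All coefficients are integers, with $|n_z|\le\eta^{-2}$ and with $|\nu|,t$ bounded by a sufficiently large polynomial in $n$. Since $(2\eta^{-2}+1)^{O(m^d)}\le n$, there are $n^{O(1)}$ states.

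**Lemma 2** *Let $\sigma$ consist of at most $\Phi$ charges $\pm1$ in $Q$ and an integer charge at the center, all of polynomial size. Suppose that all but $\Phi'$ of the unit charges lie within $O(\eta s_Q)$ of one of $2d$ given points. Then some state $\hat\sigma$ has the same total and satisfies $\|\sigma-\hat\sigma\|=O(s_Q(\eta\Phi+\Phi'/m))$.*

**Proof:** Move each unit charge to a nearby fine portal or to the nearest coarse one. Round the portal charges toward zero to multiples of $t=\lceil\eta^2\Phi\rceil$, and move the remainders to the center. If $t>1$, the remainders amount to $O(m^d\eta^2\Phi)=O(\eta\Phi)$ units. □

## 3 The Structure Theorem

An instance is *rigid* if every set of fewer than $k$ facilities costs more than $\lambda=\Lambda\cdot\mathrm{OPT}$. The polylogarithmic number $\Lambda\ge\eta^{-2}$ is fixed in Section 4. No parameter of this section depends on it.

Throughout the section the instance is rigid and $\mathrm{OPT}>0$. Let $S^*$ be optimal, and let $S$ be a set of at most $k$ facilities of cost $O(L\cdot\mathrm{OPT})$. Let $v^*$ and $v$ be their flows, and put $C=|v|+|v^*|$. Then $\rho LC=o(\lambda)$. By rigidity, $|S|=|S^*|=k$ and every open facility receives flow.

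A *move* is a set $X$ of $k$ facilities together with a collection $\Pi$ of paths that forms a residual flow with $\partial\Pi\ge r-u_X$. It is *simple* if $\Pi$ is partitioned into possibly empty *bundles* as follows. Each bundle $J$ has a nonempty set $A_J$ of input vertices, its *anchors*, and every path of $J$ visits an anchor. At most one bundle is *main*. Every other bundle is *sparse* or *dense* and has a *weight* $U_J>0$. We require three properties, for a polylogarithmic $R$.

- **(M1)** The main bundle and each sparse bundle have at most $R$ anchors.
- **(M2)** The weight of a dense bundle is one of the capacities. Every facility of $X\triangle S$ is an anchor of a dense bundle whose weight is at least its capacity.
- **(M3)** For every point $z$, at most one sparse bundle is near $z$, and the bundles exposed at $z$ have at most two anchors altogether.

Here $J$ is *near* $z$ if $U_J\,\mathrm{dist}(z,A_J)\le\eta\lambda$. A dense bundle $J$ is *exposed at* $z$ if it is near $z$ and some dense bundle $J'$ has $U_{J'}\ge16U_J$ and $U_J\,\mathrm{dist}(z,A_{J'})\le\eta\lambda$.

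Let $D_J$ be the diameter of the union of the anchors and paths of $J$. The *load* of a non-main bundle is $U_J(\mathrm{MST}(A_J)+D_J)$, where MST is the length of a minimum spanning tree. The load of a move is the sum of these loads.

### 3.1 Clusters

Call the facilities of $S\triangle S^*$ *changed*. Decompose $v^*$ together with the reversal of $v$ into unit cycles and unit paths, each path going from a vertex of positive net outflow to one of negative net outflow. Delete the cycles, and also the paths with no changed end. Each deleted object can be added to $v$ without losing feasibility for $S$, so its cost is nonnegative.

The remaining collection $w$ has $c(w)\le|v^*|-|v|$ and $|w|\le C$, and $v+w$ is feasible for $S^*$. Put $q=\partial w$, and call the ends of the paths *nodes*. We have $q>0$ on $S\setminus S^*$ and $q<0$ on $S^*\setminus S$.

For a set $V$ of nodes, let $S_V$ agree with $S^*$ on $V$ and with $S$ elsewhere. Let $\kappa(V)=|S_V|-k$, and call $V$ *negative*, *neutral* or *positive* according to the sign of $\kappa(V)$. We can write
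$$b-u_{S_V}=\partial v+q|_V-e_V,\qquad e_V\ge0.$$
The *slack* $e_V(z)$ depends only on whether $z\in V$.

Thus *switching* $V$ creates the extra demand $q|_V$. Closing one more facility $p$ creates the extra demand $u_p\delta_p$. To serve the new set, it suffices to add to $v$ a flow carrying the positive extra demand to negative extra demand, to slack, or to a newly opened facility. The same holds starting from $S^*$ and $v+w$, with $-q$ in place of $q$.

If this yields fewer than $k$ facilities with an added flow of length $o(\lambda)$, we speak of a *saving*. Rigidity forbids savings. For example, every connected component of the graph of paths is neutral.

**Lemma 3** *There is a two-sided geometric sequence of thresholds with ratio $\rho$, and for each threshold $\tau$ a partition of the nodes into clusters, with the following properties. The partitions get coarser as $\tau$ decreases. Each cluster is connected in the graph of paths, and fewer than $\tau$ paths have exactly one end in it. Writing $\tau(K)$ for the threshold of $K$, and summing over the clusters of all thresholds,*
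$$\sum_K\tau(K)\,\mathrm{diam}\,K\le2\varepsilon C.\tag{2}$$

**Proof:** Regard the paths as edges, and start from singletons. Repeatedly take a cluster of maximum positive degree. Decrease the remaining lengths of all edges leaving it by the smallest of them, and merge along an edge that reaches zero. If step $j$ has degree $g_j$ and decrement $y_j$, then $\sum g_jy_j\le C$.

Let $Y(K)$ be the sum of the decrements made so far by clusters contained in $K$. Let $y(p)$ be the sum for the clusters containing $p$. By induction on the steps, $|p-p'|\le2Y(K)-y(p)-y(p')$ for $p,p'\in K$.

For $\tau>0$, take the first partition in which all degrees are below $\tau$. The sum $D(\tau)$ of its diameters is at most $2\sum_{j:g_j\ge\tau}y_j$. Hence $\int_0^\infty D(\tau)\,d\tau\le2C$. Since $\ln\rho=1/\varepsilon$, averaging over the offset of the sequence gives (2). □

The clusters form a forest in which the parent of $K$ has threshold $\tau(K)/\rho$. Note that $|q(K)|<\tau(K)$. The charge $q|_K$ can be gathered at any node of $K$, at a cost of at most $\tau(K)\,\mathrm{diam}\,K$ plus the length of the paths with both ends in $K$. For any family of disjoint clusters this costs $O(C)$ in total.

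A solution has *room* $t$ in $K$ if its slack in $K$ is at least $t$, or if $K$ contains a closed facility of capacity at least $t$. For a changed facility $h$, let $K(h)$ be its cluster at the largest threshold not exceeding $u_h/16$. By (2), $u_h\,\mathrm{diam}\,K(h)=O(\rho C)$.

**Lemma 4** *Both $S$ and $S^*$ have room $u_h/8$ in $K(h)$.*

**Proof:** By symmetry let $h\in S\setminus S^*$. Then $h$ itself provides the room in $S^*$. Suppose that $S$ lacks it. Then more than $7u_h/8$ paths start at $h$. Fewer than $u_h/16$ of them end outside $K(h)$. Fewer than $u_h/8$ end at unchanged nodes of $K(h)$, because each of these paths uses a unit of slack. The others end at facilities of $S^*\setminus S$ in $K(h)$, each of capacity below $u_h/8$. So there are at least two such facilities. Replacing two of them by $h$ in $S^*$ is a saving. □

Let $U(K)$ be the largest capacity of a changed facility in $K$, or $0$ if there is none. Call $K$ *pure* if $U(K)\le16\rho\,\tau(K)$. Children of pure clusters are pure. The maximal pure clusters partition the nodes, and we call them *base clusters*.

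**Lemma 5** *A child of an impure cluster has $\kappa\in\{-1,0,1\}$. Let $Y_1,Y_2$ be disjoint clusters, both negative or both positive, with impure parents $K_1,K_2$ and $\tau(K_1)\ge\tau(K_2)$. Then $\tau(K_2)\,\mathrm{dist}(K_1,K_2)>2\eta\lambda$.*

**Proof:** By symmetry consider negative clusters, and suppose that the second claim fails. Switch $Y_1$ and $Y_2$. This removes at least two facilities and leaves less than $2\rho\,\tau(K_1)<U(K_1)/8$ units of demand to place.

Let $h$ be a largest changed facility of $K_1$. The threshold of $K(h)$ is at least $\rho\,\tau(K_1)$. So $K(h)$ lies in $K_1$, and it is either inside or disjoint from each $Y_j$. By Lemma 4 the demand can be placed in $K(h)$ by opening at most one facility. The added flow has length $O(\rho C+\rho\eta\lambda)$, so this is a saving. The first claim follows in the same way by switching one cluster. □

An impure cluster therefore has at most one negative child and at most one positive child. Going up from a non-neutral base cluster, we reach a first neutral cluster $K$, which we call a *twin cluster*. It has a chain of negative clusters leading down to a base cluster $K^-$, and a chain of positive ones leading down to a base cluster $K^+$.

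Twin clusters are disjoint. Indeed, suppose that a twin cluster $K'$ lies strictly below $K$. Let $K''$ be its lowest ancestor on the chain from $K^-$ to $K$. The negative children of $K'$ and $K''$ are disjoint, while $K'\subseteq K''$. This contradicts Lemma 5. It follows that $K^-$ and $K^+$ are the only non-neutral base clusters in $K$.

### 3.2 Atoms

The *atoms* are the twin clusters and the base clusters outside them. They are neutral, and they partition the nodes. The *center* $z_K$ of a base cluster is one of its changed facilities. If it has none, it is a single node, and this node is its center. A twin cluster takes the center of $K^-$.

**Lemma 6** *We can rewrite $w$, keeping $\partial w$ and increasing cost and length by $O(\varepsilon C)$, as the union of the following:*

1. *For each atom $K$, a collection $\Pi_K$ with $\partial\Pi_K=q|_K-q(K)\delta_{z_K}$, partitioned into sparse and dense bundles.*
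2. *Paths between centers of atoms, called links. At each center, the links all start there or all end there.*

*The bundles together satisfy (M1) and (M3), and each changed facility satisfies (M2) within its own atom. Their total load is at most $R'C$ for a polylogarithmic $R'$.*

**Proof:** To *contract* a cluster, extend each path with exactly one end in it to the center by a segment. Add the opposite segment as a separate path inside the cluster. To *splice* at a center, concatenate incoming with outgoing paths for as long as possible, deleting closed paths.

Contract all base clusters, and then all twin clusters. By (2) this costs $O(\varepsilon C)$. The paths between different atoms, spliced at the centers of the atoms, are the links. It remains to form the bundles.

*Sparse bundles.* Let $K$ be a twin cluster. Consider the paths inside $K$ that are not internal to a base cluster, and splice them at the centers of the neutral base clusters of $K$. Exactly $\max(0,-q(B))$ of them now end at the center of such a cluster $B$.

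Let $K^-=K_0\subseteq K_1\subseteq\dots\subseteq K_t=K$ be the negative chain followed by $K$. Its thresholds lie between $1/\rho$ and $\rho n$, so $t=O(L)$. For each $j\geq 1$, fewer than $\rho\,\tau(K_j)$ paths end at neutral base clusters in $K_j\setminus K_{j-1}$. Otherwise, switching $K_{j-1}$ together with those of these clusters that have $q(B)<0$ would be a saving.

Choose $O(\rho^d)$ nodes forming a $(\mathrm{diam}\,K_j/\rho)$-net of $K_j$. Give each of the paths just counted a detour through the net point nearest to its end. By (2), all detours together cost $O(\varepsilon C)$.

The spliced paths form one sparse bundle of weight $\tau(K)$. Its anchors are the net points and the centers of $K^-$ and $K^+$. By Lemma 5, applied to the negative children, no two sparse bundles are near the same point.

*Dense bundles.* Let $K$ be a base cluster with $U=U(K)>0$. Its internal paths $\Pi$ have $\partial\Pi=\bar q:=q|_K-q(K)\delta_{z_K}$. If $K$ has at most two changed facilities, let $\Pi$ be one dense bundle of weight $U$, with these facilities as anchors.

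Otherwise $K$ has changed facilities of both kinds, since $|\kappa(K)|\le1$. Put $C_K=|\Pi|+U\,\mathrm{diam}\,K$. By (2) and purity, $\sum_KC_K=O(\rho C)$.

Take a dissection of $K$ with root of side $O(\mathrm{diam}\,K)$ and $\sum_Qs_Q|\bar q(Q)|=O(L|\Pi|)$. Process its non-root cells bottom-up. Whenever the ungrouped nodes of a cell have total charge at most $U/100$ in absolute value, make them a *group*. The nodes left at the root form a last group. We claim that
$$\sum_G|\bar q(G)|\le6U,\qquad U\sum_G\mathrm{MST}(G)=O(LC_K).\tag{3}$$

Suppose that $\sum|\bar q(G)|$ exceeds $3U$ before the root is reached. Consider only the groups formed up to that moment, for which the sum is at most $4U$. Gather the charge of each of them along the tree. The edge above a cell $Q$ is used by at most one group. It carries $\bar q(Q)$ minus the charges of the groups formed within $Q$. Hence the gathering costs $O(LC_K)$.

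Ignore the group of $z_K$. At most three of the other groups are negative. To see this, apply Lemma 4 to a largest changed facility of $K$. Among four negative groups, some two can be switched while room $U/16$ remains outside them. They leave at most $U/50$ units to place, which gives a saving. Symmetrically, at most three groups are positive.

The neutral groups thus contribute more than $2U$ to the sum. By symmetry, assume that those with $q(G)<0$ contribute more than $U$. Switch them. The number of open changed facilities in $K$ stays positive, and we can close one and send its demand to these groups. This is again a saving.

The first bound of (3) follows, because the last group carries minus the charge of the others. The gathering cost of all groups is then $O(LC_K)$. Every tree edge that joins up a group carries more than $U/100$, and this gives the second bound.

Next we make the graph of groups Eulerian. Choose $O(\rho^d)$ nodes forming a $(\mathrm{diam}\,K/\rho)$-net of $K$. For each group $G$, add $|\bar q(G)|$ pairs of opposite segments between one of its nodes and the nearest net point. By (3) and purity this costs $O(\tau(K)\,\mathrm{diam}\,K)$.

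Form a directed multigraph whose vertices are the groups and one *ground* vertex, which stands for the net. Its edges are the paths of $\Pi$ and one segment from each new pair, chosen so that every vertex is balanced. The other new segments are set aside.

Suppose that some component has a cut with fewer than $\eta U$ edges. Let $Y$ be the side without the ground vertex, or the smaller side if the component has no ground vertex. Identify all vertices outside $Y$ and decompose the graph into simple cycles. Turn each cycle through the identified vertex into a single path, by inserting one segment in each group of $Y$ that it visits. Add the opposite segments as loops. The graph stays balanced, and $Y$ is now disconnected from the rest.

Repeat this while possible. A group lies in $Y$ at most $O(L)$ times, so by (3) the added length is $O(\eta L^2C_K)$. Over all $K$ this is $o(C)$.

Each final component becomes a dense bundle of weight $U$, with all its nodes as anchors. The ground component also receives the net points and the segments set aside.

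Every component is $\eta U$-edge-connected. By the theorem of Nash-Williams and Tutte [17], a $2t$-edge-connected multigraph has $t$ edge-disjoint spanning trees. Doubling the edges, we see that each component has a spanning tree of length at most $2/(\eta U)$ times its total length. With (3), this bounds $\sum_JU\cdot\mathrm{MST}(A_J)$ by $C_K$ times a polylogarithmic factor.

*Diameters.* For each bundle let $d_J$ be the diameter of its anchors and path ends. Replace every path longer than $d_J/\varepsilon$ by two segments through an anchor. By (1), the cost grows by at most $3\varepsilon$ times the length of the path. Now $D_J=O(d_J/\varepsilon)$.

We have $d_J\le\mathrm{MST}(A_J)$ for every bundle, except for at most one per base or twin cluster $K$. For that one $d_J\le\mathrm{diam}\,K$. The bound on the load now follows from (2).

*Exposed bundles.* Consider the changed facilities of all base clusters that have a bundle exposed at a point $z$. Suppose that two of them, $p$ and $p'$, lie in $S\setminus S^*$, and that their clusters have weights $U\ge U'$. There is a changed facility $h$ with $u_h\ge16U$ such that $U|h-z|$, $U|p-z|$ and $U'|p'-z|$ are all $O(\eta\lambda+\rho C)$. Closing $p$ and $p'$ and using the room in $K(h)$ is a saving.

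By symmetry, these clusters have at most two changed facilities in all. By construction, those facilities are then the only anchors of their bundles. □

### 3.3 Forming the moves

**Theorem 1 (Structure Theorem)** *There are a polylogarithmic $R$ and at most $n$ simple moves $(X,\Pi)$ such that*
$$\sum c(\Pi)\le|v^*|-|v|+O(\varepsilon C),\qquad\sum|\Pi|=O(C),$$
*and the total load of the moves is at most $RC$.*

**Proof:** Define the *size* of an atom $K$ as $|\Pi_K|+\tau(K)\,\mathrm{diam}\,K$ plus $1/R'$ times the load of its bundles. The sizes sum to $O(C)$. Only atoms without changed facilities have size zero.

Call a set of atoms and links a *system* if the links have net outflow at least $q(K)$ at each center $z_K$. Switching the atoms of a system gives a move. All atoms and links together form a system, which we divide repeatedly.

An atom whose links go to two different systems is *split*, as follows.

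- If its links end at it, put a copy of the atom in each system.
- If its links start at it, put in each system a *void* atom at the same center. A void atom has no nodes and no paths, and $q=0$.

The new atoms inherit the size of the old one. A split increases the total cost and length by at most this size, and the total load by at most $R'$ times it.

To keep splits rare we use *swaps*. Suppose that the links are coloured red and blue. Consider a *class* of atoms whose links all end at them, or all start at them. Order the class, and exchange red with blue link ends so that the red ends fill an initial part of the order. Each atom keeps its number of ends, and at most one atom of the class sees both colours. There is at most one exchange per red end. It extends two links by segments inside the class.

Fix an auxiliary dissection in which the tree distances between the ends of the links sum to $O(LC)$. Let $R_0=\eta^{-(d+2)/\varepsilon}$, and choose a two-sided geometric sequence of numbers $\mu$ with ratio $R_0$. Call an atom *marginal* if its size lies in $(\eta^{d+2}\mu,\mu]$ for some $\mu$ of the sequence. By averaging over the offset, we may assume that the marginal atoms have total size $O(\varepsilon C)$.

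Process the intervals $(\mu,R_0\mu]$ in decreasing order. Call the atoms of the remaining system with size in the current interval *leaders*. There are two steps.

*Step 1: separate the leaders.* Colour a link red if it has an end at a leader. Classify the atoms of size at most $\eta^{d+2}\mu$ that have links by three data:

- the smallest cell $Q$ containing their center and the center of a leader;
- the subcube of $Q$ of side $\eta s_Q$ containing their center;
- the direction of their links.

There are $O(L\eta^{-d})$ classes per leader. Swap within each class. Then remove the leaders, the red links and the atoms they touch into a new system, splitting every atom that sees both colours.

The splits in the classes cost $O(L\eta^2\mu)=o(\mu)$ per leader. All other split atoms are marginal, and each original atom is split in this way at most once.

*Step 2: divide the new system into moves.* Each of its links has an end at a leader, and we maintain this. Let $Q$ be a minimal cell containing the centers of at least $R_1=R_0\eta^{-d-2}$ leaders, or the root if there is none. Leaders have distinct centers, so $Q$ contains $O(R_1)$ of them.

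Colour a link red if it has an end in $Q$. Classify the atoms outside $Q$ as in Step 1, now using the smallest cell that contains both their center and $Q$. Also keep leaders and non-leaders in different classes. There are $O(L\eta^{-d})$ classes. Swap within each class, and give each red link ending or starting in a class a detour through one fixed center of that class.

Remove the atoms in $Q$, the red links and the atoms they touch, splitting where necessary. They form a move. Its main bundle consists of the red links. The anchors are the fixed centers and the centers of the leaders in $Q$. By Lemma 6 the move is simple.

The splits cost $O(L\eta^{-d}R_0\mu)$, which is $o(\mu)$ per leader in $Q$. Repeat until the new system is empty.

It remains to bound the extensions and detours. In both steps, the diameter of a class in the tree is $O(\eta)$ times the tree distance between the ends of any red link that touches it. Each link is red at most twice. Let $Z$ be the sum of these tree distances over all occasions on which a link is red. The additions to all lengths and to all tree distances are $O(\eta Z)$. Therefore $Z=O(LC)+O(\eta Z)$, and the additions are $O(\eta LC)=o(C)$.

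The system left at the end has no changed facility. Its cost is nonnegative by the optimality of $v$, and we discard it. Each move removes a leader for good, so there are at most $n$ moves. □

## 4 The dynamic program

We fix a shift and a set $S$ with optimal flow $v$. The vertices now include the portals, and the crossings of all segments between input vertices.

### 4.1 The table definition

For a cell $Q$ of level $i$ let $\varepsilon_Q=\varepsilon(2-i/L)$. For $X\subseteq F\cap Q$ and a charge $\sigma$ on the non-facility vertices of $Q$, define
$$\mathrm{val}_Q(X,\sigma)=\min\{c(f)+\varepsilon_Q|f|:\ f\text{ a residual flow in }Q,\ \partial f\ge\sigma+r|_Q-u_X\}.$$
This is a minimum-cost flow problem. If $\sigma$ and $\sigma'$ have equal totals, their values differ by at most $2\|\sigma-\sigma'\|$. The *rank* of $X$ is the largest capacity in $X\triangle(S\cap Q)$, or $0$ if this set is empty.

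The table has an entry for each cell $Q$, state $\sigma$, and pair of integers $0\le j\le k$, $0\le U\le n$. We process the cells bottom-up and generate *candidate* sets by the rules below. The entry stores a candidate of size at most $j$ and rank at most $U$ that minimizes $\mathrm{val}_Q(\cdot,\sigma)$.

Because candidates are evaluated exactly, a stored set $X$ at the root satisfies $\mathrm{cost}(X)\le|v|+\mathrm{val}(X,0)$. If a candidate has value $t$ at a charge $\sigma$, then the corresponding entry of a state $\hat\sigma$ with the same total has value at most $t+4\|\sigma-\hat\sigma\|$ at $\sigma$. We call a loss of $O(\|\sigma-\hat\sigma\|)$ the *portal error*.

### 4.2 Computing the table entries

In a unit cell all subsets are candidates. In a larger cell we use three rules.

**JOIN.** Take every union of one stored set from each child.

**HOLES.** The parameters are $j$, $U$, a polynomially bounded integer $\Phi$, and a state $\psi$ supported on centers of cells. Partition $Q$ into proper subcells $H$, called *blocks*. Give each block a set $X_H$ of rank at most $U$ and a polynomially bounded integer $\nu_H$. A block is priced in one of two ways:

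- A *hole* uses a stored set and has price $\mathrm{val}_H(X_H,\nu_H\delta_H)+3\Phi\,\mathrm{diam}\,H$.
- A *free block* is a unit cell with $\nu_H+r(H)\le u_{X_H}(H)$, and has price $0$.

Require $\sum|X_H|\le j$ and $\sum\nu_H=\psi(Q)$. Minimize the sum of the prices plus twice the cost of transporting $\psi-\sum\nu_H\delta_H$ along the tree. This is a dynamic program on the tree, indexed by the number of facilities and the flow on each edge. The candidate is $\bigcup X_H$.

**Lemma 7** *Suppose that HOLES finds $X$ with objective value $t$. If $f$ is a residual flow in $Q$ made of at most $\Phi$ unit paths with ends at non-facility vertices, then $\mathrm{val}_Q(X,\partial f+\psi)\le c(f)+\varepsilon_Q|f|+t$.*

**Proof:** Treat each path and each hole in turn. Replace the part of the path from its first to its last reversed piece in the hole by a segment. By (1) this costs at most $3\,\mathrm{diam}\,H$. Now $f$ uses no reversed piece in any hole. We can therefore add the flows of the blocks and the tree flow. □

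The third rule needs fractional solutions. A *plan* for $\sigma$ in $Q$ consists of $y\in[0,1]^{F\cap Q}$ and a residual flow $f$ in $Q$ with $\partial f\ge\sigma+r|_Q-\sum_pu_py_p\delta_p$. The next lemma averages two plans while keeping almost all facilities integral.

**Lemma 8** *Let $(y^0,f^0)$ and $(y^1,f^1)$ be plans for $\sigma^0$ and $\sigma^1$, each with at most one fractional coordinate. Let $\theta_0,\theta_1\ge0$ sum to $1$, and let $0\le\xi\le1$. In polynomial time we can find a plan $(y,f)$ for $\theta_0\sigma^0+\theta_1\sigma^1$ such that:*

- *$y$ has polylogarithmically many fractional coordinates, and agrees with $y^0$ and $y^1$ wherever they agree;*
- *$\sum_py_p=\theta_0\sum_py^0_p+\theta_1\sum_py^1_p$;*
- *$c(f)+\xi|f|\le\sum_i\theta_i\big(c(f^i)+(\xi+\eta^2)|f^i|+\eta^2s_Q\|\sigma^i\|_1\big)$.*

**Proof:** By symmetry let $\theta=\theta_1\le1/2$. Write $\partial f^i=\sigma^i+r|_Q-x^i$, and let $\Delta x,\Delta y,\Delta\sigma$ be the differences between plan $1$ and plan $0$. Give each vertex two terminals, with charges $\Delta\sigma$ and $-\Delta x$. Decompose $f^1-f^0$, without cancellation on any arc, into weighted cycles and paths from positive to negative terminals.

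For any coefficients $\alpha_\pi\in[0,1]$, the flow $f=f^0+\sum\alpha_\pi\pi$ is residual, and $c(f)+\xi|f|$ is affine in the coefficients. For a facility $p$, let $\alpha_p$ be the weighted average of the coefficients of the paths with an end at $p$. Put $y_p=y^0_p+\alpha_p\Delta y_p$. If all paths at $\Delta\sigma$-terminals have coefficient $\theta$, then $(y,f)$ is a plan for the required charge.

Each facility holds a value $\beta_p$, initially $\theta$. If no path ends at $p$, set $\alpha_p=\beta_p$. Freeze at $\theta$ the cycles, the paths at $\Delta\sigma$-terminals, and the paths with no facility end. Every unfrozen path takes the common value of its facility ends as its coefficient.

Take an auxiliary random dissection of $Q$. At each stage one cell is *undecided*, initially the root, and its facilities share one value. Freeze the paths that join two different children of this cell. Each child can now be given its own value, and $\sum y_p$ is affine in these $2^d$ values. Consider the slice of $[0,1]^{2^d}$ on which this sum is unchanged. Its vertices have at most one fractional coordinate. Move to a random vertex, preserving expectations. The child with a fractional value, if any, is the next undecided cell. Stop at a unit cell.

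All coefficients and values have expectation $\theta$. Cut each of the $O(L)$ decided cells into *sites* whose side is $\eta^3$ times its own. Within a site, $\beta_p$ is a constant, $0$ or $1$.

In each site replace $(\alpha_p)$ by a vertex $(\alpha'_p)$ of the polytope of vectors in the unit cube that preserve both $\sum\alpha_p\Delta x_p$ and $\sum\alpha_p\Delta y_p$. Choose the vertex to minimize the linear function $\sum|\Delta x_p||\alpha'_p-\beta_p|$. It has at most two fractional coordinates. Define $y$ from $\alpha'$, and restore feasibility by moving at most $\sum|\Delta x_p||\alpha_p-\beta_p|$ units within the site.

Only frozen paths contribute to this sum, and each contributes at most $2\theta$ times its weight in expectation. The site has diameter $O(\eta^3)$ times the tree distance between the ends of the path, or $O(\eta^3s_Q)$ if the path has a $\Delta\sigma$-terminal. So the repair has expected length
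$$O(\eta^3\theta)\big(L|f^0|+L|f^1|+s_Q\|\Delta\sigma\|_1\big).$$
This is within the allowance, since $\theta\le\theta_0$. There are polynomially many shifts and $2^{O(L)}$ outcomes, and we try them all. □

Fractional coordinates can be removed in two *modes*.

- In mode $*$, round each of them up. This increases the number of facilities.
- In mode $U$, all fractional facilities have capacity at most $U$. Take two of them and transfer $y$-mass from the smaller facility to the larger one, until one becomes integral. Transfer the corresponding demand too, at cost $O(Us_Q)$. Repeat until at most one is fractional. This preserves $\sum y_p$.

Let $P$ be a sufficiently large polylogarithmic integer. We define convex sets of triples $(\sigma,j,t)$ recursively. The set $\mathcal J(Q)$ consists of the triples for which there are $(\sigma_i,j_i,t_i)\in\mathcal K(Q_i)$, one for each child $Q_i$, with
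$$j=\sum j_i,\qquad t\ge\sum t_i+2\Big\|\sigma-\sum\sigma_i\Big\|.$$
It is empty for a unit cell. To obtain $\mathcal K(Q)$, do the following.

1. Take the triples of $\mathcal J(Q)$, and all triples $(\sigma,|X|,t)$ with $X$ stored at $Q$ and $t\ge\mathrm{val}_Q(X,\sigma)$. In mode $U$, use only sets of rank at most $U$.
2. Add the *toll* $\eta s_Q\|\sigma\|_1$ to $t$.
3. Add a *fee*: $PUs_Q$ to $t$ in mode $U$, or $P$ to $j$ in mode $*$.
4. Take the convex hull.

We bound all variables by a large polynomial in $n$. The convex hull of a union of polytopes has a linear description with one scaled copy of each polytope [5]. Each $\mathcal K(Q_i)$ is used once, so the whole description has polynomial size.

**MIX.** For each mode, state $\sigma$ and integer $j$, minimize $t$ over the triples $(\sigma,j',t)\in\mathcal J(Q)$ with $j'\le j$. Take the set given by the next lemma.

**Lemma 9** *From such a triple we can compute in polynomial time a set $X$ with $|X|\le j$. In mode $U$ it has rank at most $U$ and $\mathrm{val}_Q(X,\sigma)\le t+PUs_Q$. In mode $*$ it has $\mathrm{val}_Q(X,\sigma)\le t$.*

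**Proof:** We show by induction that a point $(\sigma,j,t)$ of $\mathcal K(Q)$ yields a plan with $\sum y_p\le j$ and $c(f)+(\varepsilon_Q-\varepsilon/L)|f|\le t$. In mode $*$ the plan is integral. In mode $U$ it has at most one fractional coordinate, and it agrees with $S$ on all facilities of capacity above $U$.

The point is a convex combination of polynomially many options. A stored set gives a plan directly. For the option $\mathcal J(Q)$, unite the plans of the children, add a flow for $\sigma-\sum\sigma_i$, and remove fractional coordinates.

Combine the options along a binary tree of depth $O(L)$. Use Lemma 8 at each node, and remove fractional coordinates each time. The weights at each depth sum to at most $1$. Hence the fee pays for the removals and the toll pays for the terms in $\|\sigma\|_1$. The coefficient of $|f|$ drops by $O(L\eta^2)\le\varepsilon/L$.

After each step, $y$ has at most one fractional coordinate, which is determined by $\sum y_p$. Recomputing $f$ as a minimum-cost flow therefore keeps all numbers of polynomial length.

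At the top, unite the plans of the children in the same way and round up the last fractional coordinate. Since $j$ is an integer, $|X|\le j$. □

### 4.3 Finding the simple moves

Put $T=RP/\eta$, and fix the rigidity parameter as $\Lambda=T/\eta^2$.

**Lemma 10** *In the setting of Section 3, there is a shift with the following property. For each move $(X,\Pi)$ of Theorem 1, the root stores a set $X'$ of at most $k$ facilities, and*
$$\sum\mathrm{val}(X',0)\le\sum c(\Pi)+O(\varepsilon C).$$

**Proof:** The quantities $\Phi$ and $\Gamma$ are defined separately for each move, using all of its paths. Paths of length zero affect the total charge of no cell, and we ignore them. For a non-main bundle with $D_J>0$, let $H_J$ be the smallest cell containing its anchors and paths. Its expected side is $O(LD_J)$. The notation $H_J$ is used only for such bundles.

*The shift.* The towers at a crossing $z$ get gauges of two kinds.

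First, consider the main bundle, the sparse bundle near $z$, and the bundles exposed at $z$. Each of them gives the gauge $\omega_i=|A_J\cap7Q_i|$, with window $[1,R]$.

Second, let $\omega_i$ count the crossings on the facet of $Q_i$ through $z$. We want a window containing $[U_J/T^2,\,32TU_J]$ for every dense bundle $J$ near $z$. Such a bundle is exposed unless its weight is within a factor $16$ of the largest such weight. By (M3), three windows suffice.

By Lemma 1 and Markov's inequality, some shift satisfies the following, with sums taken over all moves:
$$\sum\Gamma=O(LC),\qquad \sum_Qs_Q\Phi^{\rm bad}(Q)/m=o(C),\qquad\sum_JU_J\big(L\cdot\mathrm{MST}(A_J)+s_{H_J}\big)=O(LRC).\tag{4}$$

*Types of cells.* Fix a move. Let $U(Q)$ be the largest weight of a dense bundle with an anchor in $3Q$, or $0$ if there is none. By (M2), $X\cap Q$ has rank at most $U(Q)$.

Call $Q$ *thick* if $U(Q)>0$ and $\Gamma(Q)\ge TU(Q)s_Q$. A cell that is not thick is *busy* if one of the following holds.

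- (i) $3Q$ contains an anchor of the main bundle, or of a bundle $J$ with $s_{H_J}\ge s_Q$.
- (ii) Some bundle $J$ has $H_J\subseteq Q$ and $U_J\le T\Phi(Q)$.

All other cells are *quiet*.

We *visit* the root. From a visited non-unit cell $Q$ we continue according to its type.

- If $Q$ is busy, visit its children.
- If $Q$ is quiet, visit the maximal cells $H_J\subsetneq Q$. These are its holes, and by (i) none of them is quiet.
- If $Q$ is thick, descend through the non-unit cells $Q'$ with $\Gamma(Q')\ge TU(Q)s_{Q'}$. Visit the first cells at which this descent stops.

A path is *alive* at $Q$ if, for every quiet visited cell $Z\supsetneq Q$, its bundle has $H_J\subsetneq Z$. Otherwise it is *dead* at $Q$. Let $\sigma_Q$ have charge $+1$ where an alive path enters $Q$ and $-1$ where one leaves. At the center of $Q$, give it the number of dead paths ending in $Q$ minus the number starting in $Q$.

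Let $g(Q)$ be the least value $\mathrm{val}_Q(\cdot,\sigma_Q)$ of a stored set of size at most $|X\cap Q|$ and rank at most $U(Q)$. We show by induction that $g(Q)$ is at most the sum of $c(\pi)+2\varepsilon|\pi|$ over the portions $\pi$ of alive paths in $Q$, plus the errors incurred in $Q$ and below. At the root this proves the lemma, provided that the errors total $o(C)$.

*The induction.* Every visited cell incurs a portal error, which we bound last. In a unit cell, $X\cap Q$ is itself a candidate.

In a busy cell use JOIN. The charges of the children add up to $\sigma_Q$, apart from their central charges. So each end of a dead path costs $O(s_Q)$.

In a thick cell use MIX in mode $U(Q)$. Choose the option $\mathcal J$ throughout the descent, and the sets attaining $g$ where it stops. Each dead end again costs $O(s_{Q'})$ in each cell $Q'$ passed. The remaining tolls total $O(\eta\Gamma)$. The fees of a cell $Q'$ of the descent and of its children are $O(P/T)\,\Gamma(Q')$. By (4), the tolls and fees of all moves are $o(C)$.

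Now let $Q$ be quiet. Consider an alive path that meets $Q$ and whose bundle does not have $H_J\subsetneq Q$. We say that it *dies* in $Q$. Its bundle is main or has $H_J\supseteq Q$. Since (i) fails, it visits an anchor outside $3Q$. Hence it has length $\Omega(s_Q)$, and each of its portions in $Q$ has a crossing of $Q$ as an end. So there are at most $\Phi(Q)$ such portions, and at most $\Phi(Q)$ ends of dying paths lie in $Q$.

Extend each of these ends to the center of its subcell of side $\max(1,s_Q/m)$. Let $f$ be the sum of the extended portions. Then $\psi^*=\sigma_Q-\partial f$ is supported on centers of cells. Rounding as in Lemma 2 turns it into a state $\psi$, at a transport cost of $O(\eta s_Q\Phi(Q))$ along the tree.

One choice open to HOLES, with parameters $\psi$ and $\Phi(Q)$, is the following. Take the holes of $Q$, with the sets attaining $g$. Let all other unit cells be free blocks, with the facilities of $X$. Let $\nu_H$ be the net number of dead or dying paths that end in $H$. The free blocks are admissible, because $\partial\Pi\ge r-u_X$ and no other path has an end in them. No surviving path crosses the boundary of a hole $H$, so $\sigma_H=\nu_H\delta_H$. Lemma 7 now completes the inductive step.

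Since (ii) fails, a hole $H_J$ pays $O(\Phi(Q)s_{H_J})=O(U_Js_{H_J}/T)$. By (4), these payments total $o(C)$.

An end that dies in $Q$ pays $O(s_Q/m)$, which is $O(1/m)$ times the length of its path. If it lies in a hole $H$, it pays a further $O(s_H)$ in $Q$ and a geometric series of total $O(s_H)$ below. This is of the same order as the payment of the hole. An end dies only once, so all these costs are $o(C)$.

*Portal errors.* At the root and at the holes, $\sigma_Q$ is a state. In a unit cell every crossing is bad. Let $Q'$ be any other visited cell. We show that $2d$ points serve all crossings of $Q'$ in the sense of Lemma 2, except for bad ones and a negligible remainder. By (4) this suffices.

If $Q'$ ends a descent from a thick cell $Q$, let $J$ be a dense bundle attaining $U(Q)$. Otherwise $Q'$ is a child of a busy cell $Q$, and we let $J$ be a bundle that makes $Q$ busy. In both cases $J$ has an anchor in $3Q$. If $J$ is not main, then (4) gives $U_Js_Q=O(TLC)=o(\eta\lambda)$. So $J$ is near every point of $Q$.

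*Case A: $Q$ is busy, and $J$ is main, or sparse, or dense with $U(Q)\ge16U_J$.* In the last situation $J$ is exposed at every point of $Q$. So $A_J$ defines a gauge at each crossing of $Q'$. This gauge is in its window, because $3Q\subseteq7Q'$.

If the crossing is not bad, it lies in a subcube of side $\eta s_{Q'}$ whose sevenfold enlargement contains more than half of $A_J\cap7Q'$. Any two such enlargements meet. So one point serves all these crossings.

*Case B: all other situations.* Now $J$ is dense and $\Phi(Q')\le32TU_J$. For a busy $Q$ this holds because $Q$ is not thick and $U(Q)<16U_J$. For a descent it holds because the descent stopped at $Q'$.

Consider a facet of $Q'$ with at least $U_J/T^2$ crossings. Its gauge is in a window. A crossing that is not bad lies in a subfacet of side $\eta s_{Q'}$ that holds more than half of the crossings of the facet. There is at most one such subfacet, so one point per facet suffices.

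The remaining facets cost $O(U_Js_{Q'}/T^2)$. We bound the total in three ways.

- In a descent, this is at most $O(1/T)$ times the $\Gamma$-value of the parent of $Q'$.
- Under (ii), it is $O(s_Q\Phi(Q)/T)$.
- Under (i), at most $O(1+\mathrm{MST}(A_J)/s)$ cells $Q$ of side $s$ have an anchor of $J$ in $3Q$. The cells that satisfy (i) for $J$ therefore have total side $O(L\cdot\mathrm{MST}(A_J)+s_{H_J})$.

By (4), each total is $o(C)$. □

**Theorem 2** *There is a deterministic algorithm that runs in time $n^{O(1)}$ on every feasible instance $(b,F,k)$ and returns at most $k$ facilities. If the instance is rigid, their cost is at most $(1+O(\varepsilon))\mathrm{OPT}$.*

**Proof:** For each shift, solve the problem exactly in the tree metric. This is a dynamic program indexed by the number of facilities and the flow on each edge. The best of these sets, $S$, costs $O(L\cdot\mathrm{OPT})$. If it costs zero, stop.

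Otherwise compute the table for every shift. If some root stores a set of cost at most $(1-\varepsilon/n)\,\mathrm{cost}(S)$, replace $S$ by it and repeat. Nonzero costs lie between $\Omega(1)$ and $n^{O(1)}$, so there are polynomially many iterations.

At the end, every value in Lemma 10 is at least $-\varepsilon|v|/n$. There are at most $n$ moves, so Theorem 1 gives $-\varepsilon|v|\le|v^*|-|v|+O(\varepsilon C)$. □

## 5 Removing the rigidity assumption

We run the dynamic program once more for every shift, now with $S=\emptyset$, $v=0$ and $r=b$. Thus $\mathrm{val}_Q(X,\sigma)$ is $1+\varepsilon_Q$ times the cost of $X$ for the demand $b|_Q+\sigma$. We use JOIN, MIX in mode $*$, and one new rule.

**SOLVE.** For each state $\sigma$ and each $j$, run the algorithm of Theorem 2 on $(b|_Q+\sigma,\ F\cap Q,\ j)$, if this instance is feasible. Its output is a candidate.

Scaling by $2/\eta$ places the portals at integer points, so these are instances in the sense of Section 2. We are now ready to prove the main result.

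**Theorem 3** *For every fixed $d$ and every $\varepsilon>0$, capacitated $k$-median in $\mathbb R^d$, with unit demands and arbitrary hard capacities, has a deterministic $(1+\varepsilon)$-approximation algorithm. It opens at most $k$ facilities and exceeds no capacity. On an input of length $N$ it runs in time $f(d,\varepsilon)N^{c(d)}$.*

**Proof:** The algorithm returns the cheapest set stored at a root, with an optimal assignment. All polynomials above have degrees depending only on $d$. The dependence on $\varepsilon$ enters only through the lower bound assumed on $n$.

For the analysis, let $\varepsilon'=\varepsilon/\ln(1+k)$. Among the sets of at most $k$ facilities, choose $X^*$ to minimize
$$\mathrm{cost}(X)-\varepsilon'\,\mathrm{OPT}\,\ln(1+k-|X|).$$
Put $t=1+k-|X^*|$ and $\gamma=\varepsilon'\mathrm{OPT}/(2t)$. Then $\mathrm{cost}(X^*)\le(1+\varepsilon)\mathrm{OPT}$. Since $\ln(1+1/t)\ge1/(2t)$,
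$$\mathrm{cost}(X)\ge\mathrm{cost}(X^*)+\gamma\quad\text{whenever }|X|<|X^*|.\tag{5}$$
So we have $t-1$ spare facilities, and no further one can be saved for less than $\gamma$.

Let $f$ be the flow of $X^*$, and define $\Phi$ and $\Gamma$ from its segments. Let $f_Q$ be its portion in $Q$, and let $\sigma_Q$ record where it enters and leaves $Q$.

Put $B=P\Lambda/\eta$. Give each tower the gauge $\omega_i=\Gamma(Q_i)$, with window $[\gamma/B^2,B\gamma]$. Choose a shift for which $\Gamma=O(L\cdot\mathrm{OPT})$ and the sum in Lemma 1 is $o(\mathrm{OPT})$.

Call $Q$ *large* if $\Gamma(Q)>B\gamma$, and *small* if $\Gamma(Q)\le\gamma/B$. We follow $X^*$ from the root. If the root is large, use MIX, descending through the large non-unit cells. Below that, use JOIN until a small cell or a unit cell is reached. In a small cell use SOLVE. We check three points.

*The fees.* There are at most $(L+1)\Gamma/(B\gamma)$ large cells. The fees therefore add $O(PL^3t/(\varepsilon B))<t$ facilities. This number is an integer, so the total is at most $k$. The tolls are $O(\eta\Gamma)=o(\mathrm{OPT})$.

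*The small cells.* Let $\hat\sigma$ be a state given by Lemma 2 for $\sigma_Q$, and let $j=|X^*\cap Q|$. The instance $(b|_Q+\hat\sigma,F\cap Q,j)$ has optimum at most
$$|f_Q|+\|\sigma_Q-\hat\sigma\|=O(\Gamma(Q))=O(\gamma/B).$$
Suppose that it had a solution with fewer than $j$ facilities and cost at most $\gamma/2$. Substituting this solution into $X^*$, and adding a flow between $\sigma_Q$ and $\hat\sigma$, would contradict (5).

So the instance is rigid. By Theorem 2, SOLVE yields a candidate of value at most $(1+O(\varepsilon))|f_Q|$ plus the portal error.

*The portal errors.* The root has no portal error, and in unit cells all crossings are bad. Every other cell $Q$ whose stored set we use is not large.

If $\Gamma(Q)\ge\gamma/B^2$, the gauge is in its window. At most one subcell of side $\eta s_Q$ has more than half of $\Gamma(Q)$. It contains every crossing that is not bad, so Lemma 2 applies.

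If $\Gamma(Q)<\gamma/B^2$, the error is $O(\gamma/B^2)$. Such a cell has a parent that is not small, so there are $O(L\Gamma B/\gamma)$ of them. Altogether the portal errors are $o(\mathrm{OPT})$.

Hence the root stores a set of at most $k$ facilities with cost at most $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. □

Theorem 3 also covers soft capacities, by making $k$ copies of each candidate. The polynomial has large degree, and the result is of theoretical interest. The proof uses axis-parallel hyperplanes in Lemma 1 and the triangle inequality throughout. We claim nothing for general doubling metrics, for squared distances, or for unsplittable demands of different sizes.
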